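# Acceptance–Complement Kernels: Superlinear Convergence and Finite Termination in Diffusion Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The reverse transition kernel (RTK) framework of Huang et al. splits diffusion inference into strongly log-concave subproblems and reaches total variation (TV) error $\epsilon$ at a cost logarithmic in $1/\epsilon$. We ask whether this linear convergence is the limit for a sampler with exact oracles and a fixed query budget. Under a bound on the posterior covariance, it is not. With the oracles used by projected RTK-MALA, namely scores and energy differences between nearby points, $\tilde{\mathcal O}(Ld^2)\sqrt{\log(1/\epsilon)}$ queries suffice for the early-stopped target. We prove that this dependence on $\epsilon$ is optimal up to a factor $(\log\log(1/\epsilon))^2$, even for strongly log-concave data in two dimensions. With scores alone, the dependence is at most $\log^{2/3}(1/\epsilon)$, and at most $\sqrt{\log(1/\epsilon)}$ for data with bounded support. With normalized energies it disappears: $\tilde{\mathcal O}(Ld)$ queries produce an exact sample on every run. The samplers exploit a property that generic log-concave problems lack: the normalizing constant of an RTK is a value of the density at the preceding noise level.

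## 1 Introduction

Diffusion models generate data by reversing a noising process, and their inference cost is the number of evaluations of a learned model. The standard analyses of DDPM [1] bound this number by a polynomial in the inverse error $1/\epsilon$ [2, 3].

Huang et al. [4] obtained a logarithmic dependence. They write the reverse process as a chain of reverse transition kernels and sample each kernel by the Metropolis-adjusted Langevin algorithm (MALA), using scores and energy differences. Wainwright [5] refined this reduction. Gatmiry et al. [6] and Chen et al. [7] reached $\mathrm{polylog}(1/\epsilon)$ with scores alone. The dimension dependence has since been settled for approximate scores [8, 9, 10]. All of these upper bounds grow at least linearly in $\log(1/\epsilon)$. The lower bounds in [8, 9, 10] use an allowance for score error, so they do not say how quickly an accurate model can be turned into an accurate sample.

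Linear convergence is what one expects from a Markov chain applied to an unnormalized density. An RTK, however, comes with more information. The score at the preceding level gives its mean, and the density at that level gives its normalizing constant. This leads to the question:

> *How fast can the error of diffusion inference decay with a fixed budget of model evaluations, and does the answer depend on having energies as well as scores?*

Our contributions are as follows.

- **Finite termination.** Given normalized energies, each RTK can be sampled exactly with three queries and no retry. The whole inference takes $\tilde{\mathcal O}(Ld)$ queries and has zero error.
- **Superlinear convergence.** Given the oracles of projected RTK-MALA, the error after $Q$ queries is $\exp(-\Omega(Q^2))$, with the other parameters fixed. Given scores alone, it is $\exp(-\Omega(Q^{3/2}))$, and $\exp(-\Omega(Q^2))$ for bounded data.
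- **A nearly matching lower bound.** Every randomized adaptive sampler with the oracles of projected RTK-MALA has error at least $\exp(-\mathcal O(Q^2\log^4Q))$ on some target. This holds for exact real answers at arbitrary noise levels. In particular, scores cannot give finite termination.

Several ingredients are classical. The sampling step is the acceptance–complement method of Kronmal and Peterson [11]. Estimating an exponential through products of independent estimates of its exponent goes back at least to Bhanot and Kennedy [12], and a related device underlies [7]. Polynomial approximation of the score is used in [6, 9, 10]. Lemma C.3 is a form of Turán's power sum method [13].

Exact samplers with random, unbounded cost are well known [14], and [15] studies exact sampling of Gaussian tilts from value queries. Here, as for RTK-MALA, the budget must hold on every run.

## 2 Preliminaries

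This section fixes the coordinates, the oracles and the assumption on the data.

**Notations.** The standard Gaussian density on $\mathbb R^d$ is $\gamma$. The data $z$ has law $p_*$ and a finite second moment. When $p_*$ has a density, we write $p_*\propto e^{-f_*}$. The letter $C$ denotes absolute constants. The notation $\tilde{\mathcal O}$ hides logarithms of $L$, $d$ and $1/t_0$, but never of $1/\epsilon$.

**The forward process.** Let $p_t$ be the law of $x_t$, where $\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ and $x_0=z$. As in [6–10], the target is a slightly noised law $p_{t_0}$. We use the coordinates of stochastic localization [16]:
$$a=\frac1{e^{2t}-1},\qquad \theta=\sqrt{a(1+a)}\,x .$$
By time inversion of Brownian motion, the process becomes $\theta_a=az+W_a$, with $W$ a Brownian motion independent of $z$. Generation starts from $\theta_0=0$ and ends at $A=1/(e^{2t_0}-1)$. Define
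$$\Lambda(\theta,a)=\log\mathbb E\,e^{\langle\theta,z\rangle-a\|z\|^2/2},\qquad m(\theta,a)=\nabla_\theta\Lambda(\theta,a).$$
Given the path up to $\theta_a=\theta$, the data has mean $m(\theta,a)$ and covariance $\nabla^2_\theta\Lambda(\theta,a)$. Moreover,
$$\log p_t(x)=\Lambda(\theta,a)-\frac{(1+a)\|x\|^2}2+\frac d2\log\frac{1+a}{2\pi}.\tag{1}$$

**Oracles.** We consider three exact oracles.

- **[O1] Score.** It returns $\nabla\log p_t(x)$, which for $t>0$ is equivalent to $m(\theta,a)$ by (1). The data mean $m(0,0)$ counts as a query at $t=\infty$.
- **[O2] Short-range energy difference.** It returns $\log p_t(x)-\log p_t(x')$ for $\|x-x'\|\le1$.
- **[O3] Normalized energy.** It returns $\log p_t(x)$.

Projected RTK-MALA uses [O1] and [O2], since its step size in [4] restricts moves to a radius below one. A sampler has *budget* $Q$ if it makes at most $Q$ queries on every run. Computation between queries is not counted.

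**General assumption.** For a known $L\ge1$, we assume:

- **[A]** $\mathrm{Cov}(x_0\mid x_t=x)\preceq L(1-e^{-2t})I$ for all $x$ and all $t\ge t_0$.

Equivalently, $\nabla_\theta^2\Lambda(\theta,a)\preceq\frac L{1+a}I$ for $0\le a\le A$, where the case $a=0$ follows by taking a limit. This is a scaled form of the covariance condition in [5]. For $t\le\frac12\log2$, it follows from the $L$-Lipschitz score assumption of [4], with constant $L+2$. For large $t$ it additionally requires light tails.

Assumption [A] holds for $\mu$-strongly log-concave data with $L=\max\{1,1/\mu\}$. It also holds for arbitrary data in a ball of radius $R$, with $L=\max\{1,R^2(1+A)\}$.

## 3 General Framework of Acceptance–Complement Kernels

This section reduces inference to estimating one density ratio per kernel. The proofs are in Appendix A. Set
$$\kappa=\frac1{100d},\qquad 1+a_k=\min\{(1+\kappa/L)^k,\,1+A\},$$
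and let $K$ be the first index with $a_K=A$. Then $K=\mathcal O(Ld\log(2+1/t_0))$.

**The normalized form of an RTK.** Fix $a=a_k$, $h=a_{k+1}-a_k$ and a state $\theta$. Write $m=m(\theta,a)$, and parametrize the next state as $\theta+hm+\sqrt h\,\xi$.

**Lemma 3.1.** *Under the RTK, $\xi$ has mean zero and density $\rho\gamma$, where $\rho=e^u$ and*
$$u(\xi)=\Lambda(\theta+hm+\sqrt h\xi,\,a+h)-\Lambda(\theta,a)-\sqrt h\langle m,\xi\rangle-\tfrac h2\|m\|^2.\tag{2}$$
*Under [A], $0\preceq\nabla^2u\preceq\kappa I$.*

Formula (2) contains no unknown constant. In addition, $\rho$ lies between two functions that depend on neither the data nor the state.

**Lemma 3.2.** *If $e^u\gamma$ is a probability density with mean zero and $\nabla u$ is $\kappa$-Lipschitz, then $|u(\xi)|\le0.04+\kappa\|\xi\|^2$ for all $\xi$.*

**Sampling without retries.** Let $q$ be the density of $\mathcal N(0,I/(1-4\kappa))$, and let $\rho_-(\xi)=e^{-0.2-\kappa\|\xi\|^2}$. We make one rejection trial for the excess $(\rho-\rho_-)\gamma$. Since $\rho\gamma$ has mass one, the trial fails with probability exactly $\int\rho_-\gamma$. A failure can therefore be answered by a draw from the known Gaussian part $\rho_-\gamma$.

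> **Algorithm 1: Inference with acceptance–complement kernels (RTK-AC)**
>
> Set $\theta=0$. For $k=0,\dots,K-1$:
>
> 1. Query $m=m(\theta,a_k)$ and set $h=a_{k+1}-a_k$.
> 2. Draw $\xi\sim q$ and compute an estimate $\hat\rho$ of $\rho(\xi)$.
> 3. Keep $\xi$ with probability $(\hat\rho-\rho_-(\xi))\gamma(\xi)/q(\xi)$. Otherwise, replace it by a draw from $\mathcal N(0,I/(1+2\kappa))$.
> 4. Update $\theta\leftarrow\theta+hm+\sqrt h\,\xi$.
>
> Return $\theta/\sqrt{A(1+A)}$.

**Sufficient conditions for convergence.** The estimate may fluctuate by a constant factor. Only its bias affects the output.

**Lemma 3.3.** *Let $\rho=e^u$ be as in Lemma 3.2. Suppose that proposals outside a set $\mathcal B$ are always replaced, and that for $\xi\in\mathcal B$,*
$$|\log(\hat\rho/\rho(\xi))|\le0.1\ \text{ almost surely},\qquad |\mathbb E[\hat\rho\mid\xi]-\rho(\xi)|\le\delta\rho(\xi).$$
*Then Step 3 is well defined, and its output is within TV distance $\delta+q(\mathcal B^c)$ of $\rho\gamma$. If this holds at every step and state, Algorithm 1 has TV error at most $K(\delta+q(\mathcal B^c))$.*

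## 4 Implementation and Optimality of the Inner Loops

We now implement Step 2 for each oracle and then state the lower bound. The upper bounds are proved in Appendix B and the lower bound in Appendix C.

**RTK-AC with normalized energies.** Two calls to [O3] evaluate (2), so we can take $\hat\rho=\rho(\xi)$.

**Theorem 4.1.** *Under [A], with $t_0>0$ and oracles [O1] and [O3], Algorithm 1 returns an exact sample from $p_{t_0}$ with budget $3K$. If [A] holds for all $t>0$ and $\nabla f_*$ is $L$-Lipschitz, an exact sample from $p_*$ itself can be drawn with budget $\mathcal O(Ld\log(2Ld))$.*

**RTK-AC without normalization.** With the weaker oracles, we write $u(\xi)$ as an integral over noise levels plus an increment along the segment $[0,\xi]$. Interpolation gives a value $\hat u$ accurate to about $e^{-J}$. Evaluating the interpolation residual at a random point gives an almost unbiased estimate $Y$ of $u(\xi)-\hat u$, with $|Y|\le e^{-J}$.

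> **Algorithm 2: Estimating the density ratio**
>
> Input: a proposal $\xi$, an accuracy parameter $\ell$ and an integer $J$.
>
> 1. If $\|\xi\|^2>8(d+\ell)$, reject the proposal.
> 2. Compute $\hat u$ and independent copies $Y_1,\dots,Y_S$ of $Y$ as in (7), with $S=\lceil\ell/J\rceil$.
> 3. Return $\hat\rho=e^{\hat u}\sum_{n=0}^SY_1\cdots Y_n/n!$.

Each additional copy of $Y$ reduces the truncation bias by a factor $e^{-J}$. The costs of the two stages add, while their accuracy exponents multiply. Balancing them gives a superlinear rate.

**Theorem 4.2.** *Assume [A], $t_0>0$ and $\epsilon\in(0,1/2)$. Set $\ell=\log(CK/\epsilon)$. Algorithms 1 and 2 sample $p_{t_0}$ within TV distance $\epsilon$ with the following budgets:*

1. *$\mathcal O(dK\sqrt\ell)$, using [O1] and [O2];*
2. *$\mathcal O(dK\ell^{2/3})$, using [O1] only;*
3. *$\mathcal O(dK\sqrt\ell)$, using [O1] only, if the data lies in a ball of radius $R$ and $L\ge R^2(1+A)$.*

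**The limit of local information.** To give a region at distance $r$ its correct probability, a sampler must compare the density there with the density near the origin. Scores and short-range differences carry this comparison over only a short distance per query. Under Gaussian tails the region has mass $e^{-\Theta(r^2)}$, which suggests the following bound.

**Theorem 4.3.** *Let $d\ge2$, $t_0\in[0,1]$ and $Q\ge2$. Consider any randomized adaptive sampler with budget $Q$ that uses [O1] and [O2] at arbitrary noise levels. There is a target with $\frac12I\preceq\nabla^2f_*\preceq2I$ for which its output law $\hat p$ satisfies*
$$\mathrm{TV}(\hat p,p_{t_0})\ge\exp(-CQ^2\log^4Q).$$

The difficulty is that an exact answer depends on the whole distribution, and clustered queries can amplify this dependence. We hide it with a random perturbation indexed by complex points. Along certain complex lines, the queries at all noise levels become ordinary exponentials, whose combinations can be controlled.

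The hard targets satisfy [A] with $L=2$, so the two theorems combine.

**Corollary 4.4.** *Fix $d\ge2$, $L\ge2$ and $t_0\in(0,1]$. As $\epsilon\to0$, the least budget $Q^*(\epsilon)$ that guarantees TV error $\epsilon$ under [A], with oracles [O1] and [O2], satisfies*
$$\frac{\sqrt{\log(1/\epsilon)}}{(\log\log(1/\epsilon))^2}\lesssim Q^*(\epsilon)\lesssim\sqrt{\log(1/\epsilon)}.$$

| Result | Oracles | Queries for TV error $\epsilon$ |
|---|---|---|
| RTK-MALA, as reported in [4] | [O1], [O2] | $\mathcal O(L^4d^2\log(d/\epsilon))$ |
| Chen et al. [7] | [O1] | $\tilde{\mathcal O}(d)\,\mathrm{polylog}(1/\epsilon)$ |
| Chen et al. [9] | [O1] | $\tilde{\mathcal O}(\sqrt d)\log^6(1/\epsilon)$ |
| Theorem 4.2(2) | [O1] | $\tilde{\mathcal O}(Ld^2)\log^{2/3}(1/\epsilon)$ |
| Theorem 4.2(3), bounded data | [O1] | $\tilde{\mathcal O}(Ld^2)\sqrt{\log(1/\epsilon)}$ |
| Theorem 4.2(1) | [O1], [O2] | $\tilde{\mathcal O}(Ld^2)\sqrt{\log(1/\epsilon)}$ |
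| Theorem 4.3, lower bound | [O1], [O2] | $\Omega\big(\sqrt{\log(1/\epsilon)}/(\log\log(1/\epsilon))^2\big)$ |
| Theorem 4.1 | [O1], [O3] | $\tilde{\mathcal O}(Ld)$, with $\epsilon=0$ |

*Table 1: Dependence on accuracy. The earlier results tolerate inexact oracles and do not require [A]. In the first row, $L$ is the Lipschitz constant of the scores and the target is $p_*$.*

## 5 Conclusion and Limitation

Linear convergence is not the limit of diffusion inference. With the oracles of projected RTK-MALA, the best error after $Q$ queries is $\exp(-Q^{2+o(1)})$. With normalized energies it is zero after finitely many queries.

Our results isolate the algorithmic error by assuming exact oracles. Errors of a trained model would add a floor that no budget removes. The dimension dependence is worse than in [9, 10], so the gain concerns high accuracy. Theorem 4.2 needs early stopping, and we do not claim that its score-only reconstruction step is computationally efficient.

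Two questions remain open. For scores alone under [A], the optimal exponent of $\log(1/\epsilon)$ lies between $1/2$ and $2/3$. For energy differences between arbitrarily distant points, our upper bound applies but our lower bound does not.

## Appendix A: Inference with Acceptance–Complement Kernels

**Proof of Lemma 3.1.** Given $\theta_a=\theta$, the next increment is $hz+\sqrt hG$. Here $z$ follows the posterior and $G$ is an independent standard Gaussian. Hence $\xi=U+G$, where $U=\sqrt h(z-m)$ has mean zero. The density of $\xi$ relative to $\gamma$ is
$$\rho(\xi)=\mathbb E\,e^{\langle\xi,U\rangle-\|U\|^2/2}.\tag{3}$$
Expanding the exponent gives (2). Finally, $\nabla^2u=h\nabla_\theta^2\Lambda(\cdot,a+h)$ and $h\le\kappa(1+a)/L$. ∎

**Proof of Lemma 3.2.** Under $e^u\gamma$, integration by parts gives $\mathbb E\nabla u(\xi)=\mathbb E\xi=0$. This density is $(1-\kappa)$-strongly log-concave, so $\mathbb E\|\xi\|^2\le d/(1-\kappa)\le2d$. Therefore $\|\nabla u(0)\|\le\kappa\sqrt{2d}$, and
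$$|u(\xi)-u(0)|\le\kappa\sqrt{2d}\,\|\xi\|+\tfrac\kappa2\|\xi\|^2\le\kappa(d+\|\xi\|^2).$$
Normalization gives $e^{-u(0)}=\int e^{u-u(0)}\gamma$. This is at least $e^{-2\kappa d}$ by Jensen's inequality, and at most $e^{\kappa d}(1-2\kappa)^{-d/2}\le e^{3\kappa d}$. Thus $|u(\xi)|\le4\kappa d+\kappa\|\xi\|^2$. ∎

**Proof of Lemma 3.3.** Put $w=0.2+\kappa\|\xi\|^2$. By Lemma 3.2, both $\rho(\xi)$ and $\hat\rho$ lie in $[e^{-w},e^w]$, and $\rho_-=e^{-w}$. Since $y-y^3\le0.4$ on $[0,1]$,
$$e^w-e^{-w}\le0.4e^{2w}\le0.6\,e^{2\kappa\|\xi\|^2}\le(1-4\kappa)^{d/2}e^{2\kappa\|\xi\|^2}=\frac{q(\xi)}{\gamma(\xi)}.$$
So the acceptance probability lies in $[0,1]$.

The kept proposals have subprobability density $\alpha=\mathbf 1_{\mathcal B}(\mathbb E[\hat\rho\mid\xi]-\rho_-)\gamma$. Let $\alpha_*=(\rho-\rho_-)\gamma$, which lies between $0$ and $q$. Then $\|\alpha-\alpha_*\|_1\le\delta+q(\mathcal B^c)$.

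The replacement has density $\nu=\rho_-\gamma/\int\rho_-\gamma$. The output density is $\alpha+(1-\int\alpha)\nu$, whereas $\rho\gamma=\alpha_*+(1-\int\alpha_*)\nu$. Their TV distance is at most $\|\alpha-\alpha_*\|_1$.

Algorithm 1 and the true process both start at $\theta_0=0$. Coupling them step by step proves the last claim. ∎

## Appendix B: Implementing the Inner Loops

### B.1 Normalized energies

**Proof of Theorem 4.1.** By (1), one call to [O3] gives one value of $\Lambda$, and $\Lambda(0,0)=0$. Each step therefore uses one score and at most two energies. Lemma 3.3 applies with $\delta=0$ and $\mathcal B=\mathbb R^d$.

To reach $p_*$, run the algorithm up to $A=L/\kappa$ and then sample the posterior of $z$. Write $z=m(\theta,A)+\xi/\sqrt A$. The variable $\xi$ has mean zero and density
$$A^{-d/2}p_*(z)\exp\big(\langle\theta,z\rangle-A\|z\|^2/2-\Lambda(\theta,A)\big),$$
which two calls to [O3] evaluate. The logarithm of its ratio to $\gamma$ is $-f_*(z)$ plus an affine function of $\xi$. Its gradient in $\xi$ is Lipschitz with constant $L/A=\kappa$. By Lemmas 3.2 and 3.3, one more acceptance–complement step is exact. ∎

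### B.2 Control of the normalizing constant

Fix a step and a state, and let $U$ be as in (3). For $s\in[0,1]$, define $\Phi(\xi,s)=\log\mathbb E\,e^{\langle\xi,U\rangle-s\|U\|^2/2}$. Then
$$\nabla_\xi\Phi(\xi,s)=\sqrt h\,\big(m(\theta+shm+\sqrt h\xi,\,a+sh)-m\big),\qquad 0\preceq\nabla^2_\xi\Phi\preceq\kappa I.\tag{4}$$
Since $u=\Phi(\cdot,1)$ and $\Phi(0,0)=0$,
$$u(0)=\int_0^1T(s)\,\mathrm ds,\qquad T(s)=\partial_s\Phi(0,s)=-\tfrac12\big(\Delta_\xi\Phi+\|\nabla_\xi\Phi\|^2\big)(0,s).\tag{5}$$

**Lemma B.1.** *Let $J\ge10$ and $\ell\ge1$. There is a function $\tilde T$, each value of which costs $d+1$ score queries, and a polynomial $\hat T$ computed from $J$ such values, for which on $[0,1]$*
$$|\tilde T-T|\le e^{-\ell-J},\qquad|\tilde T-\hat T|\le\tfrac12e^{-J}.$$

**Proof.** By (4), every exponential tilt involved is sub-Gaussian with variance proxy $\kappa$. Its third central moments, and hence the derivatives $\partial_{\xi_i}^3\Phi$, are bounded by $C\kappa^{3/2}$. Replace the Laplacian in (5) by forward differences of $\nabla_\xi\Phi$. A step size depending only on $d,J,\ell$ then gives
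$$|\tilde T-T|\le e^{-\ell}6^{-J}/(J+1).$$

Next, let $Z(s)=\mathbb E\,e^{-s\|U\|^2/2}$ for complex $s$. With $G$ an independent standard Gaussian, for $|s|\le8$,
$$|Z(s)-1|\le\mathbb E\,e^{4\|U\|^2}-1=\mathbb E\,e^{\sqrt8\langle G,U\rangle}-1\le(1-8\kappa)^{-d/2}-1\le0.1.$$
So $\log Z$ is analytic and bounded by one on this disk. Cauchy's estimate gives $|T|\le1$ on $|s|\le7$.

Hermite's contour formula on $|s|=7$ shows that interpolating $T$ at $J$ nodes in $[0,1]$ has error at most $\frac76\,6^{-J}$ there. Let $\hat T$ interpolate $\tilde T$ at the $J$ Chebyshev nodes, whose Lebesgue constant is at most $J$. Then $|\tilde T-\hat T|\le3\cdot6^{-J}\le e^{-J}/2$. ∎

### B.3 Control of the energy difference from scores

Let $\mathcal F$ be the class of finite functions $F(x)=\log\int e^{xy}\nu(\mathrm dy)$ on $\mathbb R$, with $\nu$ a positive measure and $F''\le1$. Let $\mathcal F_0$ be the subclass with $\nu$ supported in $[-2,2]$.

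**Lemma B.2.** *Let $J\ge1$ be an integer, and let $\mathcal I$ be an interval of length at most $w$. Suppose that either $F_1,F_2\in\mathcal F$ and $w=\sqrt J$, or $F_1,F_2\in\mathcal F_0$ and $w=J$. If $F_1'=F_2'$ at $40J$ distinct points of $\mathcal I$, then $|F_1'-F_2'|\le e^{-6J}$ on $\mathcal I$.*

**Proof.** Translate one of the points $x_j$ to zero, and put $G_i(x)=\exp(F_i(x)-F_i(0)-xF_i'(0))$. These functions extend to entire functions, and $G_i\ge1$ on $\mathbb R$ by convexity.

For complex $\zeta$ we have $|G_i(\zeta)|\le G_i(\mathrm{Re}\,\zeta)$. This is at most $e^{|\zeta|^2/2}$ in the first case and $e^{4|\zeta|}$ in the second. In both cases, $|G_i|\le e^{16J}$ on $|\zeta|\le4w$ and $|G_i|\le e^{20J}$ on $|\zeta|\le5w$.

By Cauchy's estimate, the Wronskian $H=G_1'G_2-G_1G_2'$ satisfies $|H|\le2e^{36J}$ on $|\zeta|=4w$. On the real line, $H=G_1G_2(F_1'-F_2')$, so $H$ vanishes at every $x_j$. The maximum principle for $H/\prod_j(\zeta-x_j)$ gives, on $\mathcal I$,
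$$|F_1'-F_2'|\le|H|\le2e^{36J}\,3^{-40J}\le e^{-6J}.\qquad∎$$

### B.4 Proof of Theorem 4.2

Let $\mathcal B=\{\|\xi\|^2\le8(d+\ell)\}$. Since $\mathbb E_q\,e^{\|\xi\|^2/8}\le e^d$, we have $q(\mathcal B^c)\le e^{-\ell}$. Take $J=10+\lceil\sqrt\ell\rceil$ in cases 1 and 3, and $J=10+\lceil\ell^{1/3}\rceil$ in case 2.

Fix $\xi\in\mathcal B$. We first construct a known number $V$ and a function $e$ on $[0,1]$, each value of which costs at most one query, such that
$$u(\xi)-u(0)=V+\int_0^1e(s)\,\mathrm ds,\qquad|e(s)|\le\tfrac12\exp(-J).\tag{6}$$

*Case 1.* In the original coordinates, the segment $[0,\xi]$ has length $\sqrt h\|\xi\|/\sqrt{(a+h)(1+a+h)}\le\|\xi\|$. By (1) and (2), $\lceil\|\xi\|\rceil=\mathcal O(\sqrt{d+\ell})$ calls to [O2] give $V=u(\xi)-u(0)$ exactly. Take the residual to be zero.

*Cases 2 and 3.* Put $r=\sqrt\kappa\|\xi\|\le\sqrt\ell$ and $F(x)=u(x\xi/r)$. By (3) and Lemma 3.1, $F\in\mathcal F$. In case 3, $\|U\|\le2R\sqrt h\le2\sqrt\kappa$, so $F\in\mathcal F_0$. Each value of $F'$ costs one score query.

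Split $[0,r]$ into $\lceil r/w\rceil$ equal intervals, with $w$ as in Lemma B.2, and query $40J$ points in each. On each interval, let $\hat g$ be the pointwise infimum of the derivatives of all members of the class that match these answers. Lemma B.2 gives $|F'-\hat g|\le\exp(-6J)$. Since $r\le J^{3/2}$, (6) holds with
$$V=\int_0^r\hat g,\qquad e(s)=r\,(F'-\hat g)(sr).$$
This costs $\mathcal O(J+\sqrt{\ell J})$ queries in case 2 and $\mathcal O(J+\sqrt\ell)$ in case 3.

*The estimator.* With $s$ uniform on $[0,1]$, set
$$\hat u=V+\int_0^1\hat T,\qquad Y=(\tilde T-\hat T)(s)+e(s).\tag{7}$$
By (5), (6) and Lemma B.1,
$$|Y|\le\exp(-J),\qquad|\hat u+\mathbb EY-u(\xi)|\le\exp(-\ell-J).$$
As $J\ge10$, these bounds give $|\log(\hat\rho/\rho(\xi))|\le0.1$. By independence and $JS\ge\ell$,
$$\mathbb E[\hat\rho\mid\xi]=\exp(\hat u)\sum_{n=0}^S\frac{(\mathbb EY)^n}{n!}=\rho(\xi)\big(1+\mathcal O(\exp(-\ell))\big).$$
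Lemma 3.3 bounds the final TV error by $\mathcal O(K\exp(-\ell))\le\epsilon$.

Each step uses $\mathcal O(d(J+S))$ queries in addition to those for $V$. The total per step is $\mathcal O(d\sqrt\ell)$ in cases 1 and 3, and $\mathcal O(d\ell^{2/3})$ in case 2. ∎

## Appendix C: The Lower Bound

It suffices to take $d=2$. Appending independent standard Gaussian coordinates gives no additional information and does not decrease the TV error. Set
$$n=2Q,\qquad r=\lceil C_1Q\log^2Q\rceil,\qquad B=40\log r,\qquad\Delta=8B(1+\log n).$$
For a large absolute constant $C_1$, we have $r\ge36\Delta n$. All $o(1)$ terms below refer to $r\to\infty$ and are made small by increasing $C_1$.

### C.1 The hard targets

Let $W=\{(s,v)\in(\frac1r\mathbb Z)^2:0\le s\le r,\ |v|\le1\}$, so that $|W|\le r^4$. Let $\mathcal H$ be the real Hilbert space of functions $b:W\to\mathbb C$ with $b(s,-v)=\overline{b(s,v)}$. Its inner product is $\langle b,\psi\rangle=\sum_W\bar b\,\psi$.

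With $\beta=400$, define
$$\psi_{t,x}(s,v)=\exp\Big(e^{-t}(x_1s+\mathrm ix_2v)-\tfrac12(\beta+e^{-2t})(s^2-v^2)\Big)\in\mathcal H.$$
Whenever the function $\gamma(x)\langle b,\psi_{0,x}\rangle$ is positive, let $p^b$ be its normalization. It is a linear combination of shifted Gaussians $\gamma(x-w)$ with complex centers $w=(s,\mathrm iv)$.

The forward process maps $\gamma(\cdot-w)$ to $\gamma(\cdot-e^{-t}w)$ for real $w$, and hence for complex $w$ by analyticity. Therefore
$$p_t^b(x)\propto\gamma(x)\langle b,\psi_{t,x}\rangle.\tag{8}$$

To a point $(t,x)$ we attach three *functionals* and a *center*:
$$\psi_{t,x},\quad s\psi_{t,x},\quad \mathrm iv\psi_{t,x}\in\mathcal H,\qquad\qquad y=\frac{e^{-t}x_1}{\beta+e^{-2t}}.$$
By (8), an answer of [O1], including the data mean, is a known function of ratios of inner products of $b$ with the functionals of one point. An answer of [O2] is a known function of such a ratio for two points whose centers differ by at most one. A run involves at most $n$ points.

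Let $b_0=\mathbf 1_{\{v=0\}}$, let $G$ be a standard Gaussian vector in $\mathcal H$, and draw
$$b=b_0+r^{-10}G.$$
By Gaussian concentration, the event $E=\{\|G\|\le r^3\}$ has $\mathbb P(E^c)\le e^{-r^5}$.

For a *cut* $j\in[r/3,2r/3]$, let $D_j$ multiply the coordinates with $s\ge j$ by $1/20$ and leave the others unchanged. We compare $p^b$ with $p^{D_jb}$ on the set $\mathcal S=\{x:x_1\ge1200r\}$.

**Lemma C.1.** *On $E$, the targets $p^b$ and $p^{D_jb}$ are well defined and satisfy $\frac12I\preceq\nabla^2f_*\preceq2I$. There is a number $\pi_*\ge e^{-Cr^2}$, independent of $b$ and $j$, such that on $E$,*
$$p^b_{t_0}(\mathcal S)\ge0.9\pi_*,\qquad p^{D_jb}_{t_0}(\mathcal S)\le0.06\pi_*.$$

**Proof.** Let $D$ be the identity or some $D_j$, and let $\lambda=\beta+1$. Without the random perturbation,
$$-\nabla^2\log p^{Db_0}(x)=\mathrm{diag}(1-\mathrm{Var}_{\mu_x}(s),\,1),\qquad\mu_x(s)\propto D(s)e^{x_1s-\lambda s^2/2}.$$

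First take $D$ to be the identity, and let $s_0$ be a mode of $\mu_x$. On either side of $s_0$, the weight at distance $\tau$ is $e^{-\lambda\tau(\tau-1/r)/2}$ times a nonincreasing function of $\tau$. A nonincreasing factor can only lower the mean of $\tau^2$. Without it, that mean over $\tau\in\frac1r\mathbb Z_{\ge0}$ is $1/\lambda+o(1)$, by convergence of Riemann sums. Hence $\mathbb E(s-s_0)^2\le4/\lambda$.

A cut increases this expectation by a factor at most $20$. So $\mathrm{Var}_{\mu_x}(s)\le80/\lambda<1/4$ for every $D$.

The perturbation multiplies the unnormalized density by
$$1+r^{-10}\sum_s\mu_x(s)\sum_v\overline{G(s,v)}\,e^{\mathrm ix_2v+\lambda v^2/2}.$$
On $E$, the added term is $\mathcal O(r^{-6})$ uniformly in $x$. Its first two derivatives are $\mathcal O(r^{-4})$, because $0\le s\le r$ and $|v|\le1$. This proves positivity and the Hessian bounds. It also shows that the perturbation changes every probability, at every noise level, by a factor $1+o(1)$.

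It remains to compare the unperturbed laws. The law $p_{t_0}^{Db_0}$ is a mixture of $\mathcal N((e^{-t_0}s,0),I)$ with weights proportional to $D(s)e^{-\beta s^2/2}$. Set $\pi_*=p_{t_0}^{b_0}(\mathcal S)$. Since $s\ge0$, we have $\pi_*\ge\int_{\mathcal S}\gamma\ge e^{-Cr^2}$.

A cut changes the sum of the weights by a factor $1-o(1)$. For $x\in\mathcal S$, the center of $(t_0,x)$ is at least $r$. The components with $s\le2r/3$ then contribute a fraction at most $(r^2+1)e^{-\beta r^2/18}$ of the uncut density at $x$. Thus $p_{t_0}^{D_jb_0}(\mathcal S)\le(1/20+o(1))\pi_*$. ∎

### C.2 Queries cannot see across a sparse gap

Call a cut $j$ *good* for a list of points if, for every integer $i\ge1$, the interval $(j-\Delta i,\,j+\Delta i)$ contains fewer than $i$ centers, counted with multiplicity. A good cut remains good for every sublist.

**Lemma C.2.** *For any list of at most $n$ points, the good cuts make up at least half of $[r/3,2r/3]$.*

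**Proof.** Every bad cut lies in an open interval whose length is at most $2\Delta$ times the number of centers in it. By the Vitali covering lemma, the bad cuts have measure at most $3\cdot2\Delta n\le r/6$. ∎

Given $j$, call a functional *left* or *right* according to the side of $j$ on which its center lies. Put
$$\psi'=\begin{cases}D_j\psi&\text{for a left functional},\\20D_j\psi&\text{for a right functional}.\end{cases}$$

**Lemma C.3.** *Let $j$ be good for a list of at most $n$ points, with functionals $\psi_1,\psi_2,\dots$. For all real coefficients $c_k$,*
$$\Big\|\sum_kc_k(\psi_k'-\psi_k)\Big\|\le r^{-30}\Big\|\sum_kc_k\psi_k\Big\|.$$

**Proof.** Split $\psi=\sum_kc_k\psi_k$ into its left part $\psi_-$ and its right part $\psi_+$. Order the left centers by their distance to $j$, so that $y_i\le j-\Delta i$.

Fix $(s,v)\in W$ with $s\ge j$. Choose $\sigma\in\{-1,1\}$ with $\sigma v\le0$, and consider
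$$f(\tau)=\psi_-(s-\tau,\,v+\sigma\tau).$$
For $\tau\in[0,1]\cap\frac1r\mathbb Z$, the argument lies in $W$.

The expression $(s-\tau)^2-(v+\sigma\tau)^2$ is affine in $\tau$. Consequently, whatever the noise levels $t_i$ of the points,
$$f(\tau)=\sum_i(\alpha_i+\alpha_i'\tau)e^{\lambda_i\tau},\qquad\mathrm{Re}\,\lambda_i=(\beta+e^{-2t_i})(s-y_i+\sigma v)\ge\frac{\Delta i}2.$$

Let $\tau_i$ be $2B/(\Delta i)$ rounded up to a multiple of $1/r$. Then $|e^{-\lambda_i\tau_i}|\le e^{-B}$, and
$$2\sum_i\tau_i\le\frac{4B(1+\log n)}\Delta+\frac{2n}r\le1.$$
Let $\mathsf T_i$ be the shift $g\mapsto g(\cdot+\tau_i)$. The operator $(1-e^{-\lambda_i\tau_i}\mathsf T_i)^2$ annihilates the $i$th term of $f$. These operators commute, so their product annihilates $f$.

Expand this product and evaluate it at zero. Every shifted point belongs to $W$, so
$$|\psi_-(s,v)|\le\big((1+e^{-B})^{2n}-1\big)\|\psi_-\|_\infty\le r^{-39}\|\psi_-\|_\infty\qquad(s\ge j).$$
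The same argument along $(s+\tau,v+\sigma\tau)$ gives $|\psi_+(s,v)|\le r^{-39}\|\psi_+\|_\infty$ for $s<j$.

Let $M=\max\{\|\psi_-\|_\infty,\|\psi_+\|_\infty\}$. The larger part attains its maximum on its own side of the cut, where the other part is at most $r^{-39}M$. Hence $\|\psi\|\ge M/2$.

Finally, $\sum_kc_k(\psi'_k-\psi_k)$ equals $-\frac{19}{20}\psi_-$ on $\{s\ge j\}$ and $19\psi_+$ on $\{s<j\}$. Its norm is at most $19r^{-39}M\sqrt{|W|}\le38r^{-37}\|\psi\|$. ∎

### C.3 Comparing adaptive runs

Fix $j$ and consider two experiments. For every point that the sampler uses, we record three numbers, one for each functional $\psi$. The first experiment records $\langle b,\psi\rangle$, and the second records $\langle b,\psi'\rangle$.

In both experiments, the sampler's answers are computed from the recorded numbers by the ratio formulas following (8). We use a fixed default if a formula is undefined. A *transcript* consists of the sampler's randomness and the recorded numbers. Let $\mathbb P$ and $\mathbb P'$ be its two laws.

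On $E$, the first experiment is a run on $p^b$. If $E$ holds and $j$ is good for its points, the second experiment is a run on $p^{D_jb}$. Indeed, both points of any [O2] query then lie on the same side of $j$, so the factor $20$ cancels in every ratio.

For a transcript, discard each functional that is a linear combination of earlier ones. Orthonormalize the rest to $\phi_1,\dots,\phi_k$, where $k\le3n$. Apply the same linear combinations to the recorded numbers to obtain $X_1,\dots,X_k$, and set
$$\zeta_i=r^{10}(X_i-\langle b_0,\phi_i\rangle).$$
In the first experiment, $\zeta_i=\langle G,\phi_i\rangle$, so $\|\zeta\|\le\|G\|$.

**Lemma C.4.** *Let $\mathcal T$ be a measurable set of transcripts for which $j$ is good and $\|\zeta\|\le r^3$. Then $\mathbb P'(\mathcal T)\ge\frac12\mathbb P(\mathcal T)$.*

**Proof.** Condition on the sampler's randomness, and reveal the numbers one at a time while $j$ remains good. By Lemma C.3, the primed and unprimed functionals satisfy exactly the same linear relations. A discarded number is therefore the same function of the earlier numbers in both experiments.

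Each new functional is determined by the earlier numbers. By induction, the conditional law of $b$ is its Gaussian law conditioned on the linear equations revealed so far. The product of the successive conditional densities is thus the Gaussian density obtained by treating the list of functionals as fixed.

In the coordinates $\zeta$, that density is $\mathcal N(0,I)$ in the first experiment and $\mathcal N(\mu,\Gamma)$ in the second. Here
$$\mu_i=r^{10}\langle b_0,\phi_i'-\phi_i\rangle,\qquad\Gamma_{il}=\langle\phi_i',\phi_l'\rangle,$$
and $\phi_i'$ is the corresponding combination of primed functionals.

Lemma C.3 and $\|b_0\|\le2r$ give $\|\mu\|\le2r^{-19}$ and $\|\Gamma-I\|_{\mathrm{op}}\le3r^{-30}$. For $\|\zeta\|\le r^3$, the logarithm of the density ratio has absolute value
$$\mathcal O\big(r^{-30}(k+r^6)+r^{-19}r^3\big)=o(1).$$
Integrating over $\mathcal T$ proves the claim. ∎

### C.4 Proof of Theorem 4.3

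Suppose that the sampler has TV error at most $0.01\pi_*$ on every target in Lemma C.1. In the first experiment, with probability at least $0.89\pi_*\,\mathbb P(E)\ge0.8\pi_*$, the event $E$ holds and the output lies in $\mathcal S$.

By Lemma C.2 and averaging, there is a fixed cut $j$ that is also good on a part of this event with probability at least $0.4\pi_*$. Let $\mathcal T$ be the set of transcripts for which $j$ is good, $\|\zeta\|\le r^3$, and the output lies in $\mathcal S$. Then $\mathbb P(\mathcal T)\ge0.4\pi_*$, and Lemma C.4 gives
$$\mathbb P'(\mathcal T)\ge0.2\pi_*.$$

When $E$ holds and the transcript lies in $\mathcal T$, the second experiment is a run on $p^{D_jb}$ with output in $\mathcal S$. Lemma C.1 and the assumed accuracy therefore give
$$\mathbb P'(\mathcal T)\le0.06\pi_*+0.01\pi_*+e^{-r^5}<0.2\pi_*.$$
This is a contradiction. Some target must have error greater than $0.01\pi_*\ge\exp(-CQ^2\log^4Q)$. ∎
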